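\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\square$\par\medskip}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\title{When can an affine equivariant estimator of an order restricted
normal standard deviation be admissible?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Improved estimators of ordered normal variances are often sought among the
estimators that are equivariant under a common change of origin and scale.
We determine when this class contains an estimator that is admissible among
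all estimators. The standard deviations of $m\ge2$ normal populations obey a
given partial order, possibly trivial, and a positive power of one of them is
estimated under a strictly convex scale-invariant loss. If that standard
deviation is known to be the smallest, then every equivariant estimator is
inadmissible, whatever restrictions are placed on the means. In every other
case, with unrestricted means, we construct an explicit equivariant estimator
that is admissible among all estimators and minimax. In particular, the
conflict between equivariance and admissibility that Stein found for one sample
disappears in the two-sample Behrens--Fisher model.

\medskip
\noindent\textbf{Keywords}: Admissibility; Affine equivariance; Generalized
Bayes; Minimaxity; Ordered variances; Stein's phenomenon.
\end{abstract}

\section{Introduction}

An estimate of variability should not depend on the zero of the measuring
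scale. When two thermometers are compared, it should not matter, apart from the
unit, whether the readings are in Celsius or Fahrenheit. Stein \cite{stein}
showed that for one normal sample this requirement is incompatible with
admissibility. The best affine equivariant estimator (BAEE) of the variance is
dominated by an estimator that uses the distance of the sample mean from an
arbitrary origin. With several samples there are many more equivariant
estimators, and much work on ordered variances consists in replacing one of
them by a better one. We ask whether this process can reach an estimator that
nothing improves, or whether equivariance must again be given up.

Brown \cite{brown} extended Stein's result to other losses and distributions.
Brewster and Zidek \cite{bz} found a generalized Bayes improvement, which
Proskin \cite{proskin} proved admissible under quadratic loss; see the survey
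\cite{mc}. This estimator also depends on the origin. Kubokawa \cite{kub}
unified the dominance results through the integral expression of risk
difference (IERD), and \cite{maruyama,kourouklis} are recent contributions.
Improved estimators of ordered scale parameters are given in
\cite{misra,oono,garg,bajpai}. For the larger of two normal means with known
variances, Cohen and Sackrowitz \cite{cs} obtained an admissible minimax
estimator.

Our starting point is the paper of Mondal and Patra \cite{mp}. For two
populations with $\sigma_1\le\sigma_2$, they estimate $\sigma_1^k$ and
$\sigma_2^k$ under a general loss. They consider, among others, the classes of
estimators equivariant under a common affine transformation, and obtain
parallel dominance results for the two components. They do not study whether
their estimators are admissible. We know of no earlier result deciding whether
these classes contain any admissible estimator. The answers for the two
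components turn out to be opposite.

Let $X_{j1},\dots,X_{jp_j}$, $j=1,\dots,m$, be independent samples from
$N(\mu_j,\sigma_j^2)$, with $m\ge2$, $p_j\ge3$ and $N=\sum_jp_j$. Let $X_j$ be
the $j$th sample mean, and put
\[
Q_j(\mu)=\tfrac12\sum_l(X_{jl}-\mu)^2,\qquad S_j=Q_j(X_j),\qquad
\lambda_j=\sigma_j^{-2}.
\]
We write $G_a$ for a gamma variable with shape $a$ and scale one, $F_a$ for its
distribution function, and $\bar F_a=1-F_a$. Thus
$\lambda_jS_j\sim G_{(p_j-1)/2}$. For a partial order $\preceq$ on
$\{1,\dots,m\}$, the parameter space is
\[
\Theta=\{\theta=(\mu,\sigma):\ \mu\in\mathbb R^m,\ \ 0<\sigma_j\le\sigma_l
\text{ whenever }j\preceq l\}.
\]
Fix an index $i$ and a power $k>0$, and put $\alpha=(p_i-1)/2$. We estimate
$\sigma_i^k$ with loss $L(\delta/\sigma_i^k)$ and risk $R(\theta,\delta)$,
under the following conditions.
\begin{enumerate}
\item[(L1)] $L:(0,\infty)\to[0,\infty)$ is differentiable and strictly convex,
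with $L(1)=0$.
\item[(L2)] $EL(cG_\alpha^{k/2})$ attains its minimum $R_0$ at some $c_0>0$,
and $E[G_\alpha^{-\bar\eps}L(\bar cG_\alpha^{k/2})]<\infty$ for some
$\bar c>c_0$ and $\bar\eps>0$.
\end{enumerate}
By sufficiency and convexity we need only consider estimators that are positive
measurable functions of $(X_j,S_j)_{j\le m}$. An estimator is
\emph{equivariant} if it is multiplied by $a^k$ when all observations undergo
the same map $x\mapsto ax+a'$, $a>0$. \emph{Admissible} always means admissible
among all estimators.

\begin{theorem}\label{main}
For every partial order, every $k>0$ and every loss satisfying {\rm(L1)} and
{\rm(L2)}, the following are equivalent.
\begin{enumerate}
\item[(a)] The index $i$ is not the least element, that is, $i\preceq j$ fails
for some $j$.
\item[(b)] Some equivariant estimator of $\sigma_i^k$ is admissible on $\Theta$.
\item[(c)] Some equivariant estimator of $\sigma_i^k$ is admissible and minimax
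on $\Theta$.
\end{enumerate}
\end{theorem}

The theorem follows from three more precise results.
\begin{enumerate}
\item[(i)] If all ratios $\sigma_i/\sigma_j$ are bounded, every equivariant
estimator is inadmissible, under any restriction on the means
(Theorem \ref{neg}). This extends Stein's theorem from one estimator to an
infinite-dimensional class.
\item[(ii)] Under (a), suitable multiples of a power of the total sum of
squares are proper Bayes (Theorem \ref{proper}). This rests on the device that
Kiefer and Schwartz \cite{ks} introduced for invariant tests; see also Schwartz
\cite{schwartz}.
\item[(iii)] Under (a), an explicit equivariant generalized Bayes estimator is
minimax and admissible (Theorems \ref{minimax} and \ref{adm}). Its prior is
modelled on that of Brewster and Zidek, with the mean of another population in
the role of the origin.
\end{enumerate}

The BAEE based on the $i$th sample is $\delta_0=c_0S_i^{k/2}$. It has constant
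risk $R_0$. Throughout, we write
\[
\ell_c(v)=v^{k/2}L'(cv^{k/2}).
\]

\begin{lemma}\label{basic}
There is $\eps_0>0$ such that, locally uniformly in $0<c\le c_0+\eps_0$,
\begin{equation}\label{int}
\int_0^\infty\{L(cv^{k/2})+|\ell_c(v)|\}\,v^{\alpha-1-\eps_0}e^{-(1-\eps_0)v}
\,dv<\infty .
\end{equation}
For $a\ge\alpha$, the minimizer $\gamma(a)$ of $EL(cG_a^{k/2})$ is the unique
root of $E\ell_c(G_a)=0$. It is strictly decreasing in $a$, and
$\gamma(\alpha)=c_0$.
\end{lemma}
\begin{pf}
Convexity gives $t|L'(t)|\le2L(t/2)$ for $t\le1$, and
$tL'(t)\le L((1+\eps)t)/\eps$ for $t\ge1$. So (\ref{int}) follows from (L2) by
changes of scale near $0$ and near $\infty$. Next, $E\ell_c(G_a)$ has the sign
of $EL'(cG_{a+k/2}^{k/2})$. This is continuous in $c$, strictly increasing in
$c$ and $a$, negative for small $c$, and zero at $(c,a)=(c_0,\alpha)$.
\end{pf}

\begin{example}\rm
The quadratic loss $L_1(t)=(t-1)^2$ and the entropy loss $L_2(t)=t-\ln t-1$
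satisfy (L1) and (L2) for all $k$. The symmetric loss $L_3(t)=t+1/t-2$ does so
if $k<p_i-1$, and the Linex loss $L_4(t)=e^{a(t-1)}-a(t-1)-1$, $a\ne0$, does so
if $a<0$ or $k\le2$. Thus the four losses of \cite{mp} are covered whenever the
BAEE has finite risk.
\end{example}

Section \ref{sec2} treats the smallest standard deviation, and Section
\ref{sec3} treats all the others. Section \ref{sec4} contains concluding
remarks. Two calculus lemmas are proved in the Appendix. The letter $C$ denotes
positive finite constants that may change from line to line.

\section{Estimation of $\sigma_i^k$ when $\sigma_i$ is the smallest}\label{sec2}

The idea is as follows. Suppose that the other sums of squares and the
differences of the sample means are small compared with $S_i$. Admissibility
within the equivariant class then calls for a multiplier of $S_i^{k/2}$ at
least as large as that for $N-1$ degrees of freedom. Stein's argument calls for
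one no larger than that for $N$. No estimator meets both demands. The first
demand comes from the next lemma, proved in the Appendix. Put
\[
f(c,q,l)=\int_0^\infty L'(cv^k)\,v^{N+k-2}e^{-(1+q)v^2+lv}\,dv .
\]

\begin{lemma}\label{compare}
Let $0<c\le c'<\gamma((N-1)/2)$ and $\bar q>0$. There is $\vartheta>0$ such
that, for every sufficiently small $\tau>0$,
\[
f(c',\tau^2q,\tau l)<\vartheta f(c,q,l)\qquad
\text{for all }0\le q\le\bar q,\ l\in\mathbb R .
\]
\end{lemma}

\begin{theorem}\label{neg}
Let $\Theta_0$ be any nonempty set of parameters on which $\sigma_i/\sigma_j$
is bounded for every $j$. Then every equivariant estimator of $\sigma_i^k$ is
inadmissible on $\Theta_0$.
\end{theorem}
\begin{pf}
An equivariant estimator has the form $\delta=\phi(Y)S_i^{k/2}$, where
\[
Y=\big((X_j-X_i)/\sqrt{S_i},\ \sqrt{S_j/S_i}\,\big)_{j\ne i}.
\]
Its loss is $L(\phi(Y)V^k)$, with $V=\sqrt{S_i}/\sigma_i$. If its risk is
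everywhere infinite, then $\delta_0$ dominates it. Otherwise it suffices to
find one estimator with strictly smaller risk at every $\theta\in\Theta_0$
where $R(\theta,\delta)<\infty$.

Let $\bar y$ be obtained from $y$ by changing the signs of the coordinates that
come from sample means. The joint law of $(V,Y)$ is
\begin{equation}\label{law}
C_\theta\,v^{N-2}\exp\{-(1+q_\theta(y))v^2+l_\theta(y)v\}\,dv\,w(dy).
\end{equation}
Here the measure $w$ does not depend on $\theta$, is invariant under
$y\mapsto\bar y$, and is homogeneous of degree $N-p_i$. The form $l_\theta$ is
linear, with $l_\theta(\bar y)=-l_\theta(y)$. The form $q_\theta$ is quadratic,
with $q_\theta(\bar y)=q_\theta(y)$. The covariance matrix of
$((X_j-X_i)/\sigma_i)_{j\ne i}$ is at least
$\operatorname{diag}(\sigma_j^2/(p_j\sigma_i^2))$. Hence the hypothesis gives a
constant $C_0$ with $0\le q_\theta(y)\le C_0|y|^2$ on $\Theta_0$. If the mean
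coordinate $Y_0=X_i/\sqrt{S_i}$ is adjoined to $Y$, all these statements remain
true, with $v^{N-1}$ in place of $v^{N-2}$ and $w(dy)\,dy_0$, of degree
$N-p_i+1$, in place of $w(dy)$. We take the same $C_0$ in both cases.

Choose $c_1,c_2,c_3$ and $0<\eps<1$ with
\[
\gamma(N/2)(1+2C_0\eps^2)^{k/2}<c_1<c_2<c_3<\gamma((N-1)/2),
\]
and let $D=\{y:|y|<\eps,\ \phi(y)>c_2,\ \phi(\bar y)>c_2\}$.

\emph{Case 1: $w(D)>0$.} Lower $\phi$ by $c_2-c_1$ on the event
$\{Y\in D,\ |Y_0|<\eps\}$. By convexity, the loss changes there by at most
$-(c_2-c_1)V^kL'(c_1V^k)$. The event is invariant under the sign change. So the
risk changes by at most a negative multiple of the integral over
$D\times(-\eps,\eps)$ of
\[
\int_0^\infty L'(c_1v^k)\,v^{N+k-1}e^{-(1+q_\theta)v^2}\cosh(l_\theta v)\,dv .
\]
Without the hyperbolic cosine this expression is positive, because
$c_1>\gamma(N/2)(1+q_\theta)^{k/2}$. The integrand changes sign once, from
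negative to positive, so the positive nondecreasing factor $\cosh(l_\theta v)$
keeps it positive. Thus the risk strictly decreases.

\emph{Case 2: $w(D)=0$.} Since $\phi>0$, there is $0<c\le c_3$ for which
\[
D_0=\{y:1\le|y|\le2,\ \phi(y)\ge2c,\ \phi(\bar y)\ge2c\}
\]
has positive measure. Take $\vartheta$ and $\tau<\eps/2$ from Lemma
\ref{compare}, with $c'=c_3$ and $\bar q=4C_0$. For almost every $y\in D_0$,
one of $\phi(\tau y)$ and $\phi(\tau\bar y)$ is at most $c_2$. Hence
$D_1=\{y\in D_0:\phi(\tau y)\le c_2\}$ has positive measure, and it is disjoint
from $\tau D_1$. Choose $0<e_1\le c_3-c_2$ so small that
$e_2=\vartheta\tau^{N-p_i}e_1\le c$. Raise $\phi$ by $e_1$ on $\tau D_1$, and
lower it by $e_2$ on $D_1$. By convexity, the loss changes by at most
$e_1V^kL'(c_3V^k)$ on the first set, and by at most $-e_2V^kL'(cV^k)$ on the
second. By (\ref{law}), the risk changes by at most
\[
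C_\theta\,e_1\tau^{N-p_i}\int_{D_1}\big\{f(c_3,\tau^2q_\theta(y),\tau l_\theta(y))
-\vartheta f(c,q_\theta(y),l_\theta(y))\big\}\,w(dy),
\]
which is negative by Lemma \ref{compare}.
\end{pf}

\begin{corollary}
Let $m=2$ and $\sigma_1\le\sigma_2$, with the means unrestricted, nonnegative
or ordered. Every estimator of $\sigma_1^k$ in the classes $\mathcal C_1$ and
$\mathcal C_4$ of \cite{mp} is inadmissible. This includes the generalized
Bayes estimators recommended there.
\end{corollary}

\begin{remark}\rm
Theorem \ref{neg} also applies when all the variances are equal. So no
equivariant estimator of the error variance in the one-way analysis of variance
is admissible, however it uses the differences between the groups.
\end{remark}

\section{Estimation of $\sigma_i^k$ when $\sigma_i$ need not be the smallest}
\label{sec3}

In this section $i$ is not the least element. Put
\[
A=\{j:i\preceq j\},\qquad p_A=\sum_{j\in A}p_j,\qquad
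h(x)=\exp\Big\{-\sum_{j\notin A}Q_j(0)\Big\},
\]
where $x\in\mathbb R^N$ is the full sample. The complement of $A$ is nonempty.
Let $p_\theta$ be the density of $x$. We call $g$ a \emph{$\lambda$-mixture} if
$g=\int p_\theta\,\pi(d\theta)$ for a possibly infinite measure $\pi$ on
$\{\theta\in\Theta:\lambda_i=\lambda\}$.

The product $hp_\theta$ is a constant multiple of $p_{\theta'}$, where
$\theta'$ is obtained by replacing $(\lambda_j,\mu_j)$ with
$(\lambda_j+1,\lambda_j\mu_j/(\lambda_j+1))$ for each $j\notin A$. If
$j\preceq l$ and $l\notin A$, then $j\notin A$. Hence $\theta\in\Theta$ implies
$\theta'\in\Theta$. We obtain the following form of the device of \cite{ks}:
\begin{equation}\label{device}
\text{if $g$ is a $\lambda$-mixture, then so is $hg$.}
\end{equation}
The factor $h$ depends on the origin, but it cancels from the posterior law of
$\lambda_i$.

\subsection{A proper Bayes equivariant estimator}

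\begin{theorem}\label{proper}
Let $Q=\min_\mu\sum_jQ_j(\mu)$ be half the sum of squares about the grand mean.
If $p_A<2a<N-1$, then $\gamma(a)Q^{k/2}$ is the unique Bayes estimator of
$\sigma_i^k$ for a proper prior on $\Theta$, and it is admissible.
\end{theorem}
\begin{pf}
Give all populations precision $\lambda$ and a common mean, and integrate over
this mean with Lebesgue measure. This shows that $e^{-\lambda Q}$ is a
$\lambda$-mixture. By (\ref{device}), $\lambda^{a-1}e^{-\lambda Q}h(x)$ is the
joint density of $(\lambda_i,x)$ under a measure on $\Theta$ of total mass
$\Gamma(a)\int Q^{-a}h\,dx$. Since $2a>p_A$, integrating $Q^{-a}$ over the
samples in $A$ gives a multiple of $Q_*^{p_A/2-a}$, where $Q_*$ is the analogue
of $Q$ for the remaining samples. The form $Q_*$ has rank $N-p_A-1>2a-p_A$, so
the mass is finite. The posterior law of $\lambda_iQ$ is that of $G_a$. By Lemma
\ref{basic}, the Bayes estimator is $\gamma(a)Q^{k/2}$, its Bayes risk is
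finite, and it is unique up to Lebesgue null sets.
\end{pf}

These estimators have unbounded risk, so minimaxity needs a different prior.

\subsection{Generalized Bayes estimator of $\sigma_i^k$}

If some $j\prec i$, let $B=\{j:j\prec i\}$ and $\kappa=1$. Otherwise let $B$
consist of one minimal element other than $i$, and let $\kappa=0$. Fix
$o\in B$; the mean $X_o$ will serve as the origin. With
$X_A=\sum_{j\in A}p_jX_j/p_A$, put $S=S_i$ and
\[
T_1=\sum_{j\notin B\cup\{i\}}S_j+\frac12\sum_{j\in A}p_j(X_j-X_A)^2,\qquad
T_2=\frac{p_A}2(X_A-X_o)^2,\qquad T_3=\sum_{j\in B}S_j .
\]
Define the constants
\[
b=\frac{p_A-p_i+1}2,\quad\beta=\sum_{j\in B}\frac{p_j-1}2,\quad
\rho=\frac{p_A}{p_o},\quad\nu=\alpha+\frac k2,\quad M=\nu+2b+3 .
\]
For positive $\lambda,z,\zeta$, write $\omega=(\ln\lambda,\ln z,\ln\zeta)$ and
$\xi=z/(1+\rho z/\zeta)$. Let
\begin{gather}
\Omega=\{\omega:\ z\le\lambda,\ z\le\zeta,\ \kappa\lambda\le\zeta\},\notag\\
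K_x(\omega)=\lambda^\alpha z^b\zeta^\beta(1+\rho z/\zeta)^{-M}
\exp\{-\lambda S-zT_1-\xi T_2-\zeta T_3\}.\label{kernel}
\end{gather}
The estimator $\delta^*$ is the solution $\delta$ of
\begin{equation}\label{def}
\int_\Omega\ell_\delta(\lambda)K_x(\omega)\,d\omega=0 .
\end{equation}
Lemma \ref{exist} shows that it is well defined.

\begin{lemma}\label{mix}
For $\omega\in\Omega$, the function $g_\omega(x)=K_x(\omega)h(x)$ is a
$\lambda$-mixture, and $\int g_\omega\,dx\le C$ uniformly in $\omega$.
\end{lemma}
\begin{pf}
Assign precision $\lambda$ to population $i$, precision $\zeta$ to those in
$B$, and precision $z$ to all others. This respects the order. Let
$\mu_j=\mu_o$ for $j\in A\setminus\{i\}$, let
$\mu_i\sim N(\mu_o,(z^{-1}-\lambda^{-1})/p_i)$, and give each $\mu_j$ with
$j\notin A$ Lebesgue measure. Integrating out the means gives a multiple of the
exponential in (\ref{kernel}), because $1/\xi=1/z+\rho/\zeta$. Now apply
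(\ref{device}).

In $\int g_\omega\,dx$, the samples in $A$ contribute
$C\lambda^{-\alpha}z^{-b+1/2}\xi^{-1/2}$, and $\xi\ge z/(1+\rho)$ on $\Omega$.
The residuals of the samples in $B$ contribute at most $C\zeta^{-\beta}$. The
factor $h$ bounds the integral over the remaining coordinates.
\end{pf}

Thus $\delta^*$ is generalized Bayes, and the posterior density of $\omega$ is
proportional to $K_x$. This posterior is concentrated near the point
$\hat\omega$ given by
\[
\hat\lambda=\frac1{S+\kappa T_3},\qquad\hat z=\frac1{S+T_1+T_2+T_3},\qquad
\hat\zeta=\frac1{T_3}.
\]
Indeed, put $\lambda'=\lambda/\hat\lambda$, $z'=z/\hat z$,
$\zeta'=\zeta/\hat\zeta$ and
$\tilde K_x=K_x/(\hat\lambda^\alpha\hat z^b\hat\zeta^\beta)$. The inequalities
defining $\Omega$ give, uniformly in $x$,
\begin{align}
\tilde K_x&\le\lambda'^\alpha z'^b\zeta'^\beta
\exp[-\max\{\lambda',z'/(1+\rho),\zeta'\}]\quad\text{on }\Omega,\label{upper}\\
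\tilde K_x&\ge C^{-1}\quad\text{on the box }
\mathcal B_x=\{\tfrac12\le z'\le1\le\lambda'\le2\le\zeta'\le3\}\subset\Omega .
\label{lower}
\end{align}

The sampling error of $X_o$ enters (\ref{kernel}) through $\xi$, and it
destroys the monotone likelihood ratio on which the usual dominance proofs
rest. The factor $(1+\rho z/\zeta)^{-M}$ restores monotonicity of certain
moments, which will be enough. The proof of the next lemma is in the Appendix.

\begin{lemma}\label{moment}
Let $t_1,t_2\ge0$, and let $z$ have density proportional to
\[
P_\zeta(z)=z^{b-1}(1+\rho z/\zeta)^{-M}e^{-zt_1-\xi t_2},\qquad
0<z\le\min(\lambda,\zeta).
\]
Then $Ez^\nu$, $Ez$ and $E\xi$ are nondecreasing in both $\lambda$ and $\zeta$.
\end{lemma}

Take $S=1$ and $(T_1,T_2,T_3)=t$. Let $\Pi_t$ be the law of $\lambda$ when
$\omega$ has density proportional to $\lambda^{k/2}K_x(\omega)$ on $\Omega$.
Equation (\ref{def}) becomes $\int L'(\delta\lambda^{k/2})\,d\Pi_t=0$.

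\begin{lemma}\label{order}
The law $\Pi_t$ is stochastically nonincreasing in each of $t_1,t_2,t_3$.
Moreover $\Pi_t^-\le_{\rm st}\Pi_t\le_{\rm st}\Pi_t^+$, where $\Pi^-_t$ and
$\Pi^+_t$ have densities proportional to
\[
\lambda^{\nu-1}e^{-\lambda}\bar F_\beta(\kappa t_3\lambda)
\qquad\text{and}\qquad
\lambda^{\nu-1}e^{-\lambda}F_b((t_1+t_2)\lambda).
\]
\end{lemma}
\begin{pf}
Put $U_\zeta(\lambda)=\int_0^{\min(\lambda,\zeta)}P_\zeta(z)\,dz$ and
$H_\zeta(y)=\int_0^y\lambda^{\nu-1}U_\zeta(\lambda)\,d\lambda$. Let
$m_\nu(\lambda,\zeta)$ be the moment $Ez^\nu$ in Lemma \ref{moment}. Fubini's
theorem gives $\nu H_\zeta(y)=U_\zeta(y)\{y^\nu-m_\nu(y,\zeta)\}$, so
\[
\frac{\partial}{\partial y}\ln H_\zeta(y)=\frac{\nu y^{\nu-1}}{y^\nu-m_\nu(y,\zeta)} .
\]
This is nondecreasing in $\zeta$. Hence so is $H_\zeta(y')/H_\zeta(y)$ whenever
$y'>y$.

Given $\zeta$, the law of $\lambda$ is proportional to
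$e^{-\lambda}1\{\lambda\le y_0\}\,dH_\zeta(\lambda)$, where
$y_0=\zeta/\kappa\in(0,\infty]$. First hold $y_0$ fixed, and write
$e^{-\lambda}1\{\lambda\le y_0\}=\eta([\lambda,\infty))$ for a measure $\eta$.
The law is then a mixture of the distribution functions
$H_\zeta(\min(\lambda,y))/H_\zeta(y)$, with weights proportional to
$H_\zeta(y)\eta(dy)$. The components increase stochastically in $y$ and
$\zeta$, and the weights increase with $\zeta$ in likelihood ratio order. So
the mixture increases stochastically with $\zeta$. Raising $y_0$ also increases
it. Thus $\lambda$ is stochastically increasing in $\zeta$.

Conditioning on $\zeta$ and using Chebyshev's covariance inequality twice, we
see that two nondecreasing functions of $(\lambda,\zeta)$ have nonnegative
covariance. By Lemma \ref{moment}, $E(z\mid\lambda,\zeta)$ and
$E(\xi\mid\lambda,\zeta)$ are such functions. Hence $1\{\lambda>y\}$ has
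nonnegative covariance with each of $z$, $\xi$ and $\zeta$. These three
covariances are the derivatives $-\partial\Pi_t(\lambda>y)/\partial t_j$.

Finally, rescale $z$ by $t_1$ and let $t_1\to\infty$, or rescale $\zeta$ by
$t_3$ and let $t_3\to0$. Dominated convergence gives $\Pi_t\to\Pi_t^-$ in the
first case and $\Pi_t\to\Pi_t^+$ in the second. The bounds follow.
\end{pf}

\begin{lemma}\label{exist}
Equation (\ref{def}) has a unique solution, and
$c_*\le\delta^*\hat\lambda^{k/2}\le c_0$ for a constant $c_*>0$. We have
$\delta^*=\phi(T_1/S,T_2/S,T_3/S)S^{k/2}$ with $\phi$ nondecreasing in each
argument. In particular, $\delta^*$ is equivariant. With $G=G_\alpha$,
\begin{align}
\phi(t)<c\le c_0\ &\Longrightarrow\ E[\ell_c(G)F_b((t_1+t_2)G)]\ge0,\label{low}\\
\phi(t)>c\ &\Longrightarrow\ E[\ell_c(G)\bar F_\beta(\kappa t_3G)]\le0.\label{high}
\end{align}
\end{lemma}
\begin{pf}
By homogeneity take $S=1$. By (\ref{int}) and (\ref{upper}),
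$\int L'(c\lambda'^{k/2})\,d\Pi_t$ is finite, continuous and strictly
increasing for $0<c\le c_0$. Since $\beta\ge1$, the function
$e^y\bar F_\beta(y)$ is nondecreasing. Thus
$\Pi_t\ge_{\rm st}\Pi_t^-\ge_{\rm st}\hat\lambda G_\nu$, and the integral is
nonnegative at $c_0$. As $c\to0$, the integral of the positive part tends to
zero uniformly in $t$, by (\ref{upper}) and (\ref{lower}). That of the negative
part stays bounded away from zero. This gives the root and its bounds. The
remaining assertions follow from Lemma \ref{order}, because $L'$ is increasing.
\end{pf}

\subsection{Minimaxity}

The next proof is a version of the IERD method \cite{kub}. We integrate over
the values of $\phi$, which allows shrinkage and expansion to be treated
separately.

\begin{theorem}\label{minimax}
We have $R(\theta,\delta^*)\le R_0$ for all $\theta\in\Theta$, and $\delta^*$
is minimax.
\end{theorem}
\begin{pf}
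We may take $\sigma_i=1$, so that $S\sim G_\alpha$. The loss of $\delta^*$ minus
that of $\delta_0$ is $\int_{c_0}^\phi\ell_c(S)\,dc$. The negative contributions
to this integral total at most $L(c_0S^{k/2})$. So Fubini's theorem gives
\begin{equation}\label{levels}
R(\theta,\delta^*)-R_0=\int_{c_0}^\infty E[\ell_c(S);\phi>c]\,dc
-\int_0^{c_0}E[\ell_c(S);\phi<c]\,dc .
\end{equation}
The function $\ell_c$ changes sign once, at $v_c=c^{-2/k}$. Hence, for
nonnegative $w$ and $\psi$,
\begin{equation}\label{cross}
E[\ell_c(S)w(S)\psi(S)]\ge\psi(v_c)\,E[\ell_c(S)w(S)]
\end{equation}
if $\psi$ is nondecreasing. The reverse inequality holds if $\psi$ is
nonincreasing.

\emph{Levels $c<c_0$.} We may assume that $\phi<c$ somewhere. Let $\tau_c$ be
the largest $\tau>0$ with $E[\ell_c(S)F_b(\tau S)]\ge0$. It exists by
(\ref{low}), continuity, and $E\ell_c(S)<0$.

Let $W\in\mathbb R^{2b}$ consist of the variables $\sqrt{p_j/2}\,(X_j-X_o)$ for
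$j\in A$, together with orthonormal residual contrasts, divided by $\sqrt2$, of
the samples in $A\setminus\{i\}$. Then $W$ is normal with covariance matrix at
least $I/2$. Put $S_*=\sum_{j\notin A\cup B}S_j$. The variables $S,W,S_*,T_3$
are independent. Also $T_1-S_*$ and $T_2$ are nonnegative quadratic forms in
$W$ whose sum is $|W|^2$.

Condition on $S_*$, on $T_3$, and on the line spanned by $W$. This fixes
$\vartheta=T_2/|W|^2$. The conditional density of $|W|^2$ is proportional to
$y^{b-1}e^{-ay}\cosh(a'\sqrt y)$ with $a\le1$. Its ratio to the density of $G_b$
is nondecreasing. So if $H$ is its distribution function, $H/F_b$ is
nondecreasing. Put
\[
\tau(v)=\sup\{y>0:\ \phi((1-\vartheta)y+S_*/v,\ \vartheta y,\ T_3/v)<c\},
\]
with $\sup\emptyset=0$. By Lemma \ref{exist}, $\tau(v)$ is nondecreasing and at
most $\tau_c$. Given also $S=v$, the event $\{\phi<c\}$ has probability
$H(v\tau(v))=F_b(v\tau_c)\psi(v)$, where
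\[
\psi(v)=\frac{H(v\tau(v))}{F_b(v\tau(v))}\cdot\frac{F_b(v\tau(v))}{F_b(v\tau_c)},
\]
and $\psi(v)=0$ if $\tau(v)=0$. The gamma scale family has monotone likelihood
ratio, so $F_b(v\tau)/F_b(v\tau_c)$ is nondecreasing in $v$ for
$\tau\le\tau_c$. Therefore $\psi$ is nondecreasing, and (\ref{cross}) gives
$E[\ell_c(S);\phi<c]\ge0$.

\emph{Levels $c>c_0$.} We may assume that $\phi>c$ somewhere, which forces
$\kappa=1$. Let $u_c$ be the infimum of the $u>0$ with
$E[\ell_c(S)\bar F_\beta(uS)]\le0$. The inequality also holds at $u_c$, by
monotone convergence for the positive and negative parts. We can write
$T_3=aG_\beta$, where $a$ is a Dirichlet average of $(\sigma_j^2)_{j\in B}$,
independent of $G_\beta$. Thus $a\le1$. Condition on $T_1,T_2,a$, and put
\[
u(v)=a^{-1}\inf\{u>0:\ \phi(T_1/v,T_2/v,u)>c\},
\]
with $\inf\emptyset=\infty$. By Lemma \ref{exist}, $u(v)$ is nondecreasing and
at least $u_c$. Given also $S=v$, the event $\{\phi>c\}$ has probability
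$\bar F_\beta(vu(v))$. Its ratio to $\bar F_\beta(vu_c)$ is nonincreasing in
$v$, again by monotone likelihood ratio. The reverse form of (\ref{cross})
gives $E[\ell_c(S);\phi>c]\le0$. Now (\ref{levels}) yields
$R(\theta,\delta^*)\le R_0$.

That $R_0$ is the minimax value is a result of a familiar type \cite{ms}. Let
$\ln\lambda_i$ be uniform on $[-\ln n,\ln n]$ and, given $\lambda_i$, let
$\mu_i\sim N(0,(n-\lambda_i^{-1})/p_i)$. Give the other populations mean zero,
with precision $1/n$ inside $A$ and $n$ outside $A$. Under this prior on
$\Theta$, only $S$ carries information about $\lambda_i$. The posterior law of
$\lambda_iS$ is that of $G_\alpha$ restricted to $[S/n,nS]$. With probability
tending to one, this interval contains any given $[1/y,y]$. So the lower limit
of the Bayes risks is at least
$\sup_y\inf_cE[L(cG_\alpha^{k/2});1/y\le G_\alpha\le y]$, which equals $R_0$ by
monotone convergence and convexity.
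\end{pf}

\subsection{Admissibility}

We use the method of Blyth \cite{blyth}, with slowly varying weights as in
Brown and Hwang \cite{bh}. The set $\Omega$ has dimension three, which is too
large for the standard argument. However, a weight depending only on
$(z,\zeta)$ changes the estimator appreciably only near two faces of $\Omega$,
and these have dimension two.

\begin{theorem}\label{adm}
If $R(\theta,\delta)\le R(\theta,\delta^*)$ for all $\theta\in\Theta$, then
$\delta=\delta^*$ almost everywhere. In particular, $\delta^*$ is admissible.
\end{theorem}
\begin{pf}
Write $g_\omega(x)=\tilde K_x(\omega)n(x)$, where
$n(x)=\hat\lambda^\alpha\hat z^b\hat\zeta^\beta h(x)>0$. Put
$\Lambda=\delta^*\lambda^{k/2}$ and $u=u(x)=\delta/\delta^*-1$. By Lemma
\ref{mix}, every nonnegative integrable function $J$ on $\mathbb R^3$ satisfies
\begin{equation}\label{dom}
\int n(x)\int_\Omega J(\omega)\{L((1+u)\Lambda)-L(\Lambda)\}
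\tilde K_x(\omega)\,d\omega\,dx\le0 .
\end{equation}
The integral converges absolutely, since both risks are at most $R_0$. Below,
constants do not depend on $x$ or on the numbers $\eps_1,\eps_2,\eps_3$ of
Step 3.

\emph{Step 1: the linear term.} Put $\Psi=\Lambda L'(\Lambda)$ and
$\Delta=|\omega-\hat\omega|$. By (\ref{def}),
$\int_\Omega\Psi\tilde K_x\,d\omega=0$. By Lemma \ref{exist},
$\Lambda=c(x)\lambda'^{k/2}$ with $c_*\le c(x)\le c_0$. So (\ref{int}) and
(\ref{upper}) give a fixed $0<\eps<1$ with
\begin{equation}\label{mom}
\int_\Omega(1+|\Psi|)e^{3\eps\Delta}\tilde K_x\,d\omega\le C .
\end{equation}
We choose $\eps$ so small that the corresponding integral over $\mathbb R^3$ is
bounded when $\tilde K_x$ is replaced by the right side of (\ref{upper}) with
its exponent multiplied by $1-\eps$.

Let $d(\omega)=z/\lambda+\kappa\lambda/\zeta$. We claim that if $\varphi$
depends only on $(z,\zeta)$ and $x$, and $|\varphi|\le e^{\eps\Delta}$, then
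\begin{equation}\label{face}
\Big|\int_\Omega\varphi\Psi\tilde K_x\,d\omega\Big|\le C\,d(\hat\omega)^\eps .
\end{equation}
If $d(\hat\omega)>\eps$, this follows from (\ref{mom}). Suppose that
$d(\hat\omega)\le\eps$, and let $\Omega_0=\{z\le\zeta\}\supset\Omega$. Then
$\lambda S\ge(1-\eps)\lambda'$ and $z(T_1+T_2+T_3)\ge(1-\eps)z'$. So, by the
choice of $\eps$, (\ref{mom}) also holds over $\Omega_0$. On
$\Omega_0\setminus\Omega$ we have
$1\le d(\omega)^\eps\le d(\hat\omega)^\eps e^{2\eps\Delta}$. Hence replacing
$\Omega$ by $\Omega_0$ changes the integrals of $\varphi\Psi\tilde K_x$ and
$\Psi\tilde K_x$ by at most $Cd(\hat\omega)^\eps$. On $\Omega_0$ the kernel is a
function of $\lambda$ times a function of $(z,\zeta)$, so
\[
\int_{\Omega_0}\varphi\Psi\tilde K_x\,d\omega
=\bar\varphi\int_{\Omega_0}\Psi\tilde K_x\,d\omega .
\]
Here $\bar\varphi$ is the $\tilde K_x$-weighted mean of $\varphi$ on
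$\Omega_0$, which is bounded by (\ref{mom}) and (\ref{lower}). Since
$\int_\Omega\Psi\tilde K_x\,d\omega=0$, the claim follows.

\emph{Step 2: the remainder.} Put
$\mathcal R=L((1+u)\Lambda)-L(\Lambda)-u\Psi\ge0$. With $y_1=2^{k/2}$, the
function $\Phi(c)=\int_1^{y_1}L(cy)y^{-2}dy$ has the continuous positive second
derivative $\{L'(cy_1)-L'(c)\}/c$. Hence, uniformly in $c_*\le c\le c_0$ and
$u>-1$,
\[
\Phi((1+u)c)-\Phi(c)-uc\,\Phi'(c)\ge C^{-1}\min(u^2,|u|).
\]
Substituting $y=\lambda'^{k/2}$ and using (\ref{lower}), we get
\begin{equation}\label{curv}
\int_{\mathcal B_x}\mathcal R\tilde K_x\,d\omega\ge C^{-1}\min(u^2,|u|).
\end{equation}

\emph{Step 3: the weights.} Let $\eps_1,\eps_2,\eps_3>0$ have sum at most
$\eps/2$. With $s=|(\ln z,\ln\zeta)|$, define
\[
J_1=(1+s)^{-\eps_1}e^{-\eps_2s},\quad J=J_1e^{-\eps_3|\ln\lambda|},\quad
\chi_1=\frac{\eps_1}{1+s}+\eps_2,\quad\chi=\chi_1d^\eps+\eps_3 .
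\]
On the segment from $\hat\omega$ to $\omega$, the gradient of $\ln J_1$ has
length at most $(1+\Delta)\chi_1(\hat\omega)$, and also at most
$\eps_1+\eps_2$. Therefore
\[
\Big|\frac{J_1(\omega)}{J_1(\hat\omega)}-1\Big|\le C\chi_1(\hat\omega)e^{\eps\Delta},
\qquad
\Big|\frac{J(\omega)}{J(\hat\omega)}-\frac{J_1(\omega)}{J_1(\hat\omega)}\Big|
\le C\eps_3e^{\eps\Delta}.
\]
By (\ref{face}) and (\ref{mom}),
$|\int_\Omega J\Psi\tilde K_x\,d\omega|\le CJ(\hat\omega)\chi(\hat\omega)$. On
$\mathcal B_x$, both $J$ and $\chi$ are within constant factors of their values
at $\hat\omega$. So, by (\ref{curv}), the inner integral in (\ref{dom}) is at
least
\[
J(\hat\omega)\{C^{-1}\min(u^2,|u|)-C\chi(\hat\omega)|u|\}.
\]
Since $d(\hat\omega)\le2$, the value $\chi(\hat\omega)$ is uniformly small when
the $\eps_j$ are small. Treating $|u|\le1$ and $|u|>1$ separately, we can then
replace $\chi(\hat\omega)|u|$ by $\chi(\hat\omega)^2$, at the cost of a larger
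$C$. Now (\ref{dom}), (\ref{lower}) and Lemma \ref{mix} give
\begin{align*}
\int J(\hat\omega)\min(u^2,|u|)\,n\,dx
&\le C\int J(\hat\omega)\chi(\hat\omega)^2\,n\,dx\\
&\le C\int\!\!\int_\Omega J\chi^2g_\omega\,d\omega\,dx
\le C\int_\Omega J\chi^2\,d\omega .
\end{align*}
For fixed $(z,\zeta)$, the integral of $d^{2\eps}$ with respect to $\ln\lambda$
over $z\le\lambda\le\zeta/\kappa$ is bounded. Polar coordinates in the
$(\ln z,\ln\zeta)$ plane then give
\[
\int_\Omega J\chi^2\,d\omega
\le C\int_{\mathbb R^2}J_1\chi_1^2+C\eps_3\int_{\mathbb R^2}J_1
\le C\big(\eps_1+\eps_2^{\eps_1}+\eps_3\eps_2^{-2}\big).
\]
Let $\eps_3$, then $\eps_2$, then $\eps_1$ tend to zero. Since $J$ increases to
$1$, monotone convergence gives $u=0$ almost everywhere.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
Theorem \ref{neg} shows that (b) implies (a). Lemma \ref{exist} and Theorems
\ref{minimax} and \ref{adm} show that (a) implies (c). Clearly (c) implies (b).
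\end{pf}

\begin{corollary}
The estimator $\delta^*$ dominates the BAEE on $\Theta$.
\end{corollary}
\begin{pf}
The BAEE is dominated by the Stein-type estimator
$\delta_S=\min\{\delta_0,\gamma(p_i/2)Q_i(0)^{k/2}\}$ \cite{stein,bz}. So its
risk cannot coincide with that of the admissible estimator $\delta^*$. Now use
Theorem \ref{minimax}.
\end{pf}

\begin{example}\rm
Let $m=2$ and $i=2$. Take $\kappa=1$ if $\sigma_1\le\sigma_2$ is known, and
$\kappa=0$ in the unrestricted Behrens--Fisher model. Then $T_1=0$,
$T_2=p_2(X_2-X_1)^2/2$, $\rho=p_2/p_1$ and $M=(p_2+k+7)/2$. Substituting
$z=y\lambda$ and $\zeta=w\lambda$, we find that
$I(a)=\int_\Omega\lambda^aK_x\,d\omega$ equals
\[
\Gamma\Big(a+\frac{N-1}2\Big)\int_\kappa^\infty\!\!\int_0^{\min(1,w)}
\frac{y^{-1/2}w^{(p_1-3)/2}(1+\rho y/w)^{-M}}
{\big(S_2+wS_1+\frac{wy}{w+\rho y}T_2\big)^{a+(N-1)/2}}\,dy\,dw .
\]
The following estimators of $\sigma_2^k$ are equivariant, minimax and
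admissible.
\begin{enumerate}
\item[(i)] Under $L_1$, $\delta^*=I(k/2)/I(k)$.
\item[(ii)] Under $L_2$, $\delta^*=I(0)/I(k/2)$.
\item[(iii)] Under $L_3$, with $k<p_2-1$, $\delta^*=\sqrt{I(-k/2)/I(k/2)}$.
\item[(iv)] Under $L_4$, with $a<0$ or $k\le2$, $\delta^*$ solves
$\int_\Omega\lambda^{k/2}e^{a\delta\lambda^{k/2}}K_x\,d\omega=e^aI(k/2)$.
\end{enumerate}
They have the form of the class $\mathcal D_4$ of \cite{mp}.
\end{example}

\begin{remark}\rm
The Stein-type and Brewster--Zidek-type improvements on the BAEE of
$\sigma_2^k$ in \cite{mp} all satisfy $\delta\ge\delta_0$. Any such $\delta$
with finite risk is inadmissible. Indeed, since $\delta_S\le\delta_0$, convexity
gives
\[
R(\theta,\delta+\delta_S-\delta_0)-R(\theta,\delta)\le R(\theta,\delta_S)-R_0 .
\]
Improvements are combined in a similar way by Kubokawa \cite{kubdouble}. Thus
an admissible estimator of the larger variance must sometimes lie below the
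BAEE.
\end{remark}

\section{Conclusions}\label{sec4}

For normal populations with unknown means and partially ordered variances, we
have determined when affine equivariance is compatible with admissibility. If
the standard deviation being estimated is known to be the smallest, every
equivariant estimator can be improved. In all other cases one explicit
estimator is equivariant, minimax and admissible. The answer is the same for
every power $k$ and every loss satisfying (L1) and (L2).

The negative result allows any restriction on the means, whereas the
admissibility results assume unrestricted means. Under $\mu_1\le\mu_2$ the risk
of $\delta^*$ is still at most $R_0$, but the map behind (\ref{device}) moves
$\mu_1$ and can violate the restriction. We do not know whether $\sigma_2^k$ has
an admissible equivariant estimator in that model.

\section{Appendix}

\begin{pf}[Proof of Lemma \ref{compare}]
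Write $f=f^+-f^-$, where $f^\pm$ are the integrals of the positive and negative
parts. Since $f(c',0,0)<0$, there are $\eps,\eta>0$ with
$f^+(c',0,\eps)\le(1-\eta)f^-(c',0,\eps)$. The ratio $f^+/f^-$ increases in $l$
and decreases in $q$. Hence
\begin{equation}\label{a1}
f(c',\tau^2q,\tau l)\le-\eta f^-(c',\tau^2q,\tau l)<0\qquad\text{if }\tau l\le\eps .
\end{equation}
As $l\to\infty$, $f^-(c,q,l)$ grows at most exponentially. A unit interval at
$v=l/(2+2\bar q)$ contributes at least $C^{-1}e^{l^2/(4+4\bar q)}$ to
$f^+(c,q,l)$. Using also (\ref{int}), we can choose $l_0,C_1>0$ so that
\begin{equation}\label{a2}
f(c,q,l)\ge e^{l^2/C_1}\quad(l\ge l_0,\ q\le\bar q),\qquad
f^+(c',0,l)\le C_1e^{C_1l^2}\quad(l\in\mathbb R).
\end{equation}
Let $\tau\le\min(1,\eps/l_0)$, and first suppose that $l\le l_0$. We have
\[
f^-(c,q,l)=c^{-(N+k-1)/k}\int_0^1|L'(y^k)|\,y^{N+k-2}
\exp\{-(1+q)c^{-2/k}y^2+lc^{-1/k}y\}\,dy .
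\]
Compare this with the same formula for $f^-(c',\tau^2q,\tau l)$. The quadratic
terms in the exponents are bounded, and
$lc^{-1/k}-\tau lc'^{-1/k}\le l_0c^{-1/k}$ because $c\le c'$. So
$f^-(c,q,l)\le C_2f^-(c',\tau^2q,\tau l)$, with $C_2$ independent of
$\tau,q,l$. Put $\vartheta=\eta/C_2$. Then (\ref{a1}) gives
\[
f(c',\tau^2q,\tau l)\le-\vartheta f^-(c,q,l)<\vartheta f(c,q,l).
\]
If $l_0\le l\le\eps/\tau$, the left side of the asserted inequality is negative
and the right side is positive. If $l\ge\eps/\tau$, the inequality follows from
(\ref{a2}), because $C_1e^{C_1\tau^2l^2}<\vartheta e^{l^2/C_1}$ throughout this
range when $\tau$ is small.
\end{pf}

\begin{pf}[Proof of Lemma \ref{moment}]
Put $r=\rho z/(\zeta+\rho z)=\rho\xi/\zeta$. The density of $\xi$ is
proportional to
\[
\xi^{b-1}(1-\rho\xi/\zeta)^{M-b-1}
\exp\{-t_2\xi-t_1\xi/(1-\rho\xi/\zeta)\}
\]
on an interval $(0,\xi_0]$, where $\xi_0$ is nondecreasing in $\lambda$ and
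$\zeta$. The logarithm of this expression has a nonnegative mixed derivative in
$(\xi,\zeta)$. This proves the assertion for $E\xi$.

Let $a\in\{1,\nu\}$, so that $M\ge a+2b+2$. Raising the upper limit of $z$
increases $Ez^a$. It therefore suffices to show that $Ez^a$ is nondecreasing in
$\zeta$ when this limit is held fixed. With $\tau=t_2\zeta/\rho$,
differentiation gives
\[
\zeta\frac{\partial}{\partial\zeta}Ez^a=\Cov\big(z^a,\ r(M-\tau r)\big).
\]
Here $z$ is a positive multiple of $r/(1-r)$. The density of $r$ is
proportional to $r^{b-1}(1-r)^{M-b-1}e^{-\tau r}g(r)$, where $g\ge0$ is
nonincreasing and absorbs both $e^{-zt_1}$ and the truncation. Write the
covariance as a double integral over pairs $(r,wr)$ with $0<w<1$, and put
$y=w(1-r)/(1-wr)$. For fixed $w$, the inner integral is a positive multiple of
\begin{equation}\label{a3}
\int_0^1r^{a+2b}\{M-\tau(1+w)r\}e^{-\tau(1+w)r}\,\psi(r)\,dr,
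\end{equation}
where
\[
\psi(r)=(1-y^a)(1-r)\cdot(1-r)^{M-a-b-2}(1-wr)^{M-b-1}g(r)g(wr).
\]
Since $y^{-a}-1\ge a(1-y)$, we have
\[
\frac{\partial}{\partial r}\ln(1-y^a)=\frac{a(1-y)}{(y^{-a}-1)(1-r)}\le\frac1{1-r}.
\]
So $\psi$ is nonnegative and nonincreasing. As $M\ge a+2b+1$, the factor
multiplying $\psi$ in (\ref{a3}) is at least the derivative of
$r^{a+2b+1}e^{-\tau(1+w)r}$. Its integral over every interval $(0,r_0)$ is
therefore nonnegative. Since $\psi$ is a mixture of indicators of such
intervals, (\ref{a3}) is nonnegative.
\end{pf}

\end{document}
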